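# Limit laws for coordinatewise monotonized kernel regression in two or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone estimate of a regression function of $d\ge2$ variables can be obtained by rearranging a Nadaraya–Watson estimate in one coordinate after the other. Its limit law is known when all these steps are asymptotically negligible. We determine the rate and the limit law without this restriction, at interior points with positive partial derivatives, under smoothness and moment assumptions and bandwidth conditions which keep the bias from dominating. Each step may preserve the noise, transform it, or reduce its order of magnitude, and the limit is given by a recursion for random fields. Within this range we find a necessary and sufficient condition for first order equivalence with the unconstrained estimate. When it fails, the variance and even the rate can depend on the order of the coordinates. For equal bandwidths, unsmoothed rearrangements and smoother models, we also calculate the bias which appears at the end of the range.

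AMS Subject Classification: 62G08, 62G20, 60G60

Keywords and Phrases: multivariate nonparametric regression, monotone rearrangement, order restricted inference, undersmoothing, random fields

## 1 Introduction

Consider independent observations from the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with predictors in $[0,1]^d$, $d\ge2$. If $m$ is known to increase in each argument, as for a production function or a dose–response surface, its estimate should do the same. Dette and Scheder (2006) achieve this by applying a smoothed rearrangement with bandwidth $b$ to each coordinate of a kernel estimate $\hat m$ with bandwidths $h_1,\dots,h_d$. Let $\delta_0=(nh_1\cdots h_d)^{-1/2}$. Their main result (Theorem 3.4; numbers refer to the preprint of June 2005) concerns $d=2$ and requires

$$\delta_0=o(b),\qquad b=o(\min_j h_j).\tag{1.2}$$

It states that the monotone estimate has the same normal limit as $\hat m$, whichever coordinate is treated first.

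For one predictor, Dette et al. (2006) allow $b$ and $h_1$ to be of the same order. Anevski and Fougères (2019) find the limit law of the unsmoothed rearrangement when $h_1$ and $\delta_0$ are of the same order. Chernozhukov et al. (2010) give a delta method for initial estimates which converge as processes. Dette et al. (2026) show that rearranging a histogram of the uniform density gives fluctuations of order $n^{-1/2}$, an averaging effect related to the one found below. For several predictors, Chernozhukov et al. (2009) prove that successive rearrangement does not increase $L^p$-errors. Daouia and Park (2013) and Westling et al. (2020) give sufficient conditions under which other monotone corrections are negligible. We know of no limit theory for successive rearrangements of a kernel estimate when the steps are not negligible.

The present paper provides such a theory. The difficulty is that each step acts on the output of the previous ones, whose mean has to be known much more precisely than its standard deviation. We work at an interior point with positive partial derivatives, under the smoothness, moment and bias conditions of Section 3, and prove the following.

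- For every $d\ge 2$ and any ratios between $b,\delta_0,h_1,\dots,h_d$, the stochastic error has exact order $\delta_d$, where
$$\delta_k=\delta_{k-1}\Big(\frac{h_k}{\max(h_k,b,\delta_{k-1})}\Big)^{1/2}.$$
Its limit law is given by a recursion (Theorem 3.1).
- First order equivalence with $\hat m$ holds if and only if $\max(b,\delta_0)=o(\min_jh_j)$ (Theorem 3.2).
- For a common bandwidth $h$ with $nh^{d+2}\to0$ and $b=O(h)$, the limit is normal. The rate is faster than that of $\hat m$, and the variance depends on the order of the coordinates (Corollary 3.3). For $b=0$ and smoother models this extends, with a new bias term, up to $\delta_0^2\asymp\delta_d$ (Theorem 3.4).

Section 2 defines the estimate and states two properties of a single step. Section 3 contains the limit theorems and Section 4 two examples. The proofs are collected in the Appendix.

## 2 The monotone regression estimate

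Write $h=(h_1,\dots,h_d)$ and $\bar h=\max_jh_j$, and divide vectors componentwise. The initial estimate is

$$\hat m(x)=\frac{\sum_iK((X_i-x)/h)\,Y_i}{\sum_iK((X_i-x)/h)},\tag{2.1}$$

with $0/0=0$. Let $L$ be a continuous symmetric density on $\mathbb R$ which vanishes outside $[-1,1]$. For a random variable $V$ with density $L$ and $b\ge0$, put $H_b(t)=P(bV\le t)$. Starting from $\hat m_0=\hat m$, perform the following step for $k=1,\dots,d$.

- **Step $k$** *(isotonization and inversion in the $k$th coordinate)*

$$\hat m_k(x)=\inf\Big\{t:\ \frac1N\sum_{i=1}^NH_b\big(t-\hat m_{k-1}(x_1,\dots,x_{k-1},\tfrac iN,x_{k+1},\dots,x_d)\big)\ge x_k\Big\}.\tag{2.2}$$

We allow $N=\infty$, meaning that the average is replaced by an integral. The final estimate $\hat m_I=\hat m_d$ is nondecreasing in each argument. For $b>0$ it is the estimate of Dette and Scheder (2006), and for $b=0$, $N=\infty$ it is the rearrangement studied by Chernozhukov et al. (2009).

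If the point of interest is moved to the origin and $N=\infty$, each step applies the functional

$$Qg=\inf\{t:S(t)\ge0\},\qquad S(t)=\int_I\big[H_b(t-g(u))-1\{u<0\}\big]\,du,\tag{2.3}$$

where $I$ is an interval with $0$ in its interior. We also use $I=\mathbb R$ when $g$ is a bounded perturbation of an increasing linear function. The functional $Q$ preserves order and commutes with the addition of constants. Hence it is 1-Lipschitz for the supremum norm. Since $S$ is nondecreasing and right continuous, $Qg\le t$ if and only if $S(t)\ge0$.

**Lemma 2.1.** *Let $\mu$ be continuous and nondecreasing on $I$, and let $|g-\mu|\le\eta$. Then $|Qg-\mu(0)|\le\eta+b$. If $[-r,r]\subset I$ and $|\mu(\pm r)-\mu(0)|>2(\eta+b)$, then $Qg$ does not change when $I$ is replaced by $[-r,r]$.*

The next lemma will control the mean through all $d$ steps. Its last assertion is an instance of the mass transport principle [see Benjamini et al. (1999)].

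**Lemma 2.2.** *Let $\xi$ be a bounded measurable process on $I=\mathbb R$, let $a>0$ and $g(u)=au+\xi(u)$, and define*

$$U(t)=a\int\big[H_b(t-au)-H_b(t-au-\xi(u))\big]\,du.\tag{2.4}$$

*Then $Qg\le t$ if and only if $U(t)\le t$. If $\xi$ is stationary, then $Qg$ has the same law as $U(0)$, and $E[Qg]=E[\xi(0)]$.*

## 3 Asymptotic theory

Fix $x_0\in(0,1)^d$. The following assumptions are in force throughout.

**(A1)** The $X_i$ are i.i.d. with density $f$. The functions $m,f,\sigma$ are continuous on $[0,1]^d$, $f$ is positive, and $m$ is nondecreasing in each argument. Near $x_0$, $m$ is $C^2$ and $f$ is $C^1$. Moreover $\sigma_0=\sigma(x_0)>0$ and $a_k=\partial_km(x_0)>0$ for all $k$. We write $f_0=f(x_0)$.

**(A2)** The $\varepsilon_i$ are i.i.d. and independent of the predictors, with mean 0, variance 1 and $E|\varepsilon_1|^p<\infty$ for some $p>2$.

**(A3)** $K$ is a Lipschitz probability density on $\mathbb R^d$ which vanishes outside $[-1,1]^d$. It satisfies $K(0)>0$, $\int v_jK=0$, and $\int v_jv_kK=0$ for $j\ne k$.

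The usual bias of $\hat m$ is

$$B_n=\frac12\sum_{j=1}^dh_j^2\int v_j^2K(v)\,dv\,\Big(\partial_j^2m+2\frac{\partial_jm\,\partial_jf}{f}\Big)(x_0).$$

Starting from $\delta_0=(nh_1\cdots h_d)^{-1/2}$, define

$$\ell_k=\max(b,\delta_{k-1}),\qquad \delta_k=\delta_{k-1}\min(1,h_k/\ell_k)^{1/2}.\tag{3.1}$$

Thus $\delta_d^{-2}=n\prod_k\max(h_k,\ell_k)$. The bandwidth conditions are

$$\delta_0=O(n^{-1/p}),\qquad n=O(N),\tag{3.2}$$

$$\bar h^2=O(\delta_d),\qquad b^2+\delta_0^2\log^2n=o(\delta_d).\tag{3.3}$$

The first concerns the tails of the errors and the grid, and the second concerns the bias. To name the limit we also suppose that, for each $k$,

$$\ell_k/h_k\to\lambda_k\in[0,\infty],\qquad\delta_{k-1}/\ell_k\to\theta_k,\qquad b/\ell_k\to\beta_k.\tag{3.4}$$

Every subsequence has a further subsequence with this property. Note that $\max(\theta_k,\beta_k)=1$.

For $\theta,\beta\ge0$ with $\max(\theta,\beta)=1$, put

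$$\varphi(s,z)=\begin{cases}\theta^{-1}[H_\beta(s)-H_\beta(s-\theta z)],&\theta>0,\\ zL(s),&\theta=0.\end{cases}\tag{3.5}$$

This function is nondecreasing in $z$, has the sign of $z$, and satisfies $\int\varphi(s,z)\,ds=z$. Given $(a,\lambda,\theta,\beta)$, we transform a stationary field $Z$ on $\mathbb R^e$ into a stationary field $Z'$ on $\mathbb R^{e-1}$. If $\lambda<\infty$, let

$$\begin{aligned}M(\tau,v)&=\int\varphi\big(s,Z(\lambda(\theta\tau-s)/a,\,v)\big)\,ds,\\ Z'(v)&=\max(1,\lambda)^{1/2}\inf\{\tau:M(\tau,v)\le\tau\}.\end{aligned}\tag{3.6}$$

If $\lambda=\infty$, let $Z'$ be the centered Gaussian field with

$$\operatorname{Cov}(Z'(0),Z'(v))=a\iint\operatorname{Cov}\big(\varphi(s,Z(0,0)),\varphi(s,Z(w,v))\big)\,ds\,dw.\tag{3.7}$$

For $\lambda=0$ we simply have $Z'(v)=Z(0,v)$.

Let $Z_0$ be the centered stationary Gaussian field on $\mathbb R^d$ with covariance function $(\sigma_0^2/f_0)\int K(z)K(z+v)\,dz$. Let $Z_k$ be the transform of $Z_{k-1}$ with parameters $(a_k,\lambda_k,\theta_k,\beta_k)$. The proofs show that these fields are well defined. The last of them, $Z_d$, is a real random variable.

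**Theorem 3.1.** *Assume (A1)–(A3) and (3.2)–(3.4). If some $\lambda_k$ is infinite, assume also that $\sigma$ is Lipschitz near $x_0$. Then*

$$\delta_d^{-1}\big(\hat m_I(x_0)-m(x_0)-B_n\big)\xrightarrow{\mathcal D}Z_d,$$

*and $Z_d$ is nondegenerate.*

Our second result identifies the bandwidths for which monotonization has no first order effect.

**Theorem 3.2.** *Assume (A1)–(A3), (3.2) and (3.3), and let $\sigma$ be Lipschitz near $x_0$. Then $\hat m_I(x_0)-\hat m(x_0)=o_P(\delta_0)$ if and only if*

$$\max(b,\delta_0)=o(\min_jh_j).\tag{3.8}$$

For a common bandwidth $h$, condition (3.8) means $nh^{d+2}\to\infty$ and $b=o(h)$. On the other side of the threshold the recursion can be solved. Put $s^2(x)=\sigma^2(x)\int K^2/f(x)$ and $s_0=s(x_0)$. Let $\rho_0$ be the correlation function of $Z_0$, and define

$$A_k(v)=\frac1{\sqrt\pi}\int\Big(1-\sqrt{1-\rho_{k-1}(w,v)}\Big)\,dw,\qquad\rho_k=\frac{A_k}{A_k(0)}.\tag{3.9}$$

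These functions depend only on $K$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $h_1=\dots=h_d=h$, $nh^{d+2}\to0$ and $b=O(h)$. Then $\delta_d=h\,(nh^{d+2})^{-1/2^{d+1}}=o(\delta_0)$ and*

$$\delta_d^{-1}\big(\hat m_I(x_0)-m(x_0)\big)\xrightarrow{\mathcal D}\mathcal N(0,s_d^2),\qquad s_d^2=s_0^{2^{1-d}}\prod_{k=1}^d\big(a_kA_k(0)\big)^{2^{k-d}}.\tag{3.10}$$

The exponents in (3.10) increase with $k$. Hence, if $K$ is invariant under permutations of its arguments, the variance is smallest when the coordinates are treated in the order of decreasing slope.

The last theorem shows that the condition on $\delta_0$ in (3.3) is sharp up to the logarithmic factor. In the setting of the corollary with $b=0$, it also closes this gap for smoother models.

**Theorem 3.4.** *Assume (A1)–(A3) and (3.2). Let $K$ be $C^2$, and near $x_0$ let $m$ be $C^3$ and $f,\sigma$ be $C^2$. Let $h_1=\dots=h_d=h$, $b=0$, $nh^{d+2}\to0$ and $\delta_0^2=O(\delta_d)$. Then*

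$$\delta_d^{-1}\big(\hat m_I(x_0)-m(x_0)-\delta_0^2\Delta\big)\xrightarrow{\mathcal D}\mathcal N(0,s_d^2),\qquad\Delta=-\frac12\,\partial_1\Big(\frac{s^2}{\partial_1m}\Big)(x_0).$$

**Remark 3.5.** For kernels satisfying (A3), Theorem 3.1 contains Theorem 3.4 of Dette and Scheder (2006). There $d=2$, $p=4$, $n=O(N)$, $n\bar h^6=O(1)$, and (1.2) holds. Hence $\lambda_1=\lambda_2=0$, $\delta_2=\delta_0$ for large $n$, and $Z_2\sim\mathcal N(0,s_0^2)$. Moreover $\delta_0^4=o(h_1h_2\delta_0^2)=o(1/n)$ and $\bar h^4=O(\delta_0^2)$, which give (3.2) and (3.3). We need no lower bound on $b$.

**Remark 3.6.** For $0<\lambda<\infty$, the cases $\theta=0$ and $\beta=0$ of (3.6) are field versions of the limits in Dette et al. (2006) and Anevski and Fougères (2019), respectively. Formula (3.7) is related to central limit theorems for excursion volumes [see Bulinski et al. (2012)]. We do not treat boundary points or vanishing partial derivatives, nor bandwidths which violate (3.3), apart from those in Theorem 3.4.

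## 4 Two examples

Let $d=2$, $b=0$ and $p\ge20/3$, and suppose that the smoothness assumptions of Theorem 3.4 hold.

**Example 4.1.** Take $h_1=h_2=n^{-\alpha}$.

| Range of $\alpha$ | $\delta_2$ | Limit |
|---|---|---|
| $1/6\le\alpha<1/4$ | $n^{-1/2+\alpha}$ | that of $\hat m$ |
| $\alpha=1/4$ | $n^{-1/4}$ | (3.6), applied twice |
| $1/4<\alpha<7/20$ | $n^{-1/8-\alpha/2}$ | $\mathcal N(0,s_2^2)$ |
| $\alpha=7/20$ | $n^{-3/10}$ | $\mathcal N(\Delta,s_2^2)$ |

Here $s_2^2=a_2A_2(0)\{a_1A_1(0)s_0\}^{1/2}$. As the bandwidth decreases, the error first grows and then falls again. At $\alpha=7/20$ the unconstrained estimate has error of order $n^{-3/20}$, so monotonization doubles the exponent. The best rate in the table is still $n^{-1/3}$, at $\alpha=1/6$.

**Example 4.2.** Take $h_1=n^{-1/4}$ and $h_2=n^{-1/3}$, so that $\delta_0=n^{-5/24}$. Treating the first coordinate first gives $\delta_1=n^{-11/48}$ and $\delta_2=n^{-27/96}$. The reverse order gives $\delta_1=\delta_2=n^{-26/96}$. Both estimates are asymptotically normal, at different rates.

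## 5 Appendix: Proofs

We move $x_0$ to the origin. The letter $C$ denotes constants which may change from line to line. "With high probability" means with probability $1-O(1/n)$. Note that $\delta_k\ge n^{-1/2}$ and $h_j\ge1/n$ for large $n$.

### 5.1 Proof of Lemma 2.1

If $t>\mu(0)+\eta+b$, the integrand in (2.3) is nonnegative. If $t<\mu(0)-\eta-b$, it is nonpositive, and it equals $-1$ on an interval to the left of 0. This proves the first claim, for $I$ as well as for $[-r,r]$. Under the additional condition, the integrand vanishes for $|u|>r$ whenever $t$ lies in a small neighbourhood of $[\mu(0)-\eta-b,\ \mu(0)+\eta+b]$. This proves the second claim. □

### 5.2 Proof of Lemma 2.2

We have $\int[H_b(t-au)-1\{u<0\}]\,du=E(t-bV)/a=t/a$. Therefore $aS(t)=t-U(t)$, which is the first claim. If $\xi$ is stationary, the substitution $u\mapsto u+t/a$ shows that $U(t)$ has the law of $U(0)$. Thus $P(Qg\le t)=P(U(0)\le t)$ for all $t$. Finally,

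$$a\int[H_b(t-au)-H_b(t-au-z)]\,du=z,\tag{5.1}$$

and Fubini's theorem gives $EU(0)=E\xi(0)$. □

### 5.3 The effect of one step

For measurable random fields $\zeta_n$ on $\mathbb R^e$, write $\zeta_n\leadsto Z$ if the following three conditions hold.

(i) For each $j$ and $c$, the restrictions of $\zeta_n$ to $\{v_j\le c\}$ and $\{v_j>c+2\}$ are independent.

(ii) $\sup_{n,v}E|\zeta_n(v)|^q<\infty$ for every $q$.

(iii) For any points $y_n$ and finitely many sequences $v_{i,n}\to v_i$, the vector $(\zeta_n(y_n+v_{i,n}))_i$ converges in law to $(Z(v_i))_i$.

The limit $Z$ is then stationary and satisfies (i) and (ii). By (iii) and a diagonal argument it is continuous in probability. We always take a measurable version.

Let $a>0$, and let the numbers $\delta,h>0$ and $b\ge0$ depend on $n$. With $\ell=\max(b,\delta)$, suppose that

$$\lambda_n=\ell/h\to\lambda,\qquad\theta_n=\delta/\ell\to\theta,\qquad\beta_n=b/\ell\to\beta,$$

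and put $\gamma_n=\max(1,\lambda_n)^{1/2}$. For $\xi(u)=\delta\zeta_n(u/h,v)$ in Lemma 2.2, write $Qg=\delta\eta_n(v)$ and $U(\delta\tau)=\delta M_n(\tau,v)$. Let $\varphi_n$ be the function (3.5) with parameters $\theta_n,\beta_n$. The substitution $s=(\delta\tau-au)/\ell$ gives

$$\begin{gathered}M_n(\tau,v)=\int\varphi_n\big(s,\zeta_n(\lambda_n(\theta_n\tau-s)/a,\,v)\big)\,ds,\\ \eta_n(v)\le\tau\iff M_n(\tau,v)\le\tau.\end{gathered}\tag{5.2}$$

**Lemma 5.1.** *Let $\zeta_n\leadsto Z$, with each $\zeta_n$ bounded. If $\lambda=\infty$, suppose that $\gamma_n\sup_{\tau,v}|EM_n(\tau,v)|\to0$. Then $\gamma_n\eta_n\leadsto Z'$.*

*Proof.* Property (i) is inherited, because $\eta_n(v)$ depends only on $\zeta_n(\cdot,v)$.

*Moments.* Since $\max(\theta_n,\beta_n)=1$, we have $|\varphi_n(s,z)|\le C(1+|z|)1\{|s|\le1+|z|\}$. By (ii), for every $q\ge2$,

$$\sup_{n,v}\|\varphi_n(s,\zeta_n(v))\|_q\le C_q(1+s^2)^{-1}.\tag{5.3}$$

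Cut the integral in (5.2) into intervals of length $3a/\lambda_n$. By (i) the pieces form a 1-dependent sequence. By (5.3) their $L^q$-norms $e_j$ satisfy

$$\sum_je_j\le C_q,\qquad\max_je_j\le C_q\gamma_n^{-2}.\tag{5.4}$$

Apply the Marcinkiewicz–Zygmund inequality to the even and to the odd pieces. This gives

$$\|M_n-EM_n\|_q\le C_q\Big(\sum_j e_j^2\Big)^{1/2}\le C_q/\gamma_n.$$

Also $|EM_n|\le C/\gamma_n$, by (5.3) if $\lambda<\infty$ and by assumption otherwise. Now (5.2) yields $P(|\gamma_n\eta_n(v)|>x)\le C_qx^{-q}$ for every $q$, which proves (ii).

For (iii), call $s$ *regular* if $s\ne0$ and $P(Z(0)=s)=0$. All but countably many $s$ are regular. If $s_n\to s$ and $z_n\to z$, then $\varphi_n(s_n,z_n)\to\varphi(s,z)$, except possibly when $\beta=0$ and $s\in\{0,z\}$. So at regular $s$ we can pass to the limit by means of (iii) for $\zeta_n$.

*The case $\lambda<\infty$.* Fix $\tau_i$, $y_n$ and $v_{i,n}\to v_i$. Restrict the integrals $M_n(\tau_i,y_n+v_{i,n})$ to $|s|\le J$, and clip their integrands to $[-J,J]$. By (5.3) the resulting $L^1$-error tends to zero as $J\to\infty$, uniformly in $n$. The same holds for $M$. The truncated integrals are bounded, and their mixed moments converge by Fubini's theorem, (iii) and dominated convergence. Hence

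$$(M_n(\tau_i,y_n+v_{i,n}))_i\xrightarrow{\mathcal D}(M(\tau_i,v_i))_i.$$

The law of $M(\tau,v)$ does not depend on $(\tau,v)$. Therefore $P(M(\tau,v)=\tau)=0$ outside a countable set of $\tau$. The equivalence in (5.2) also holds for the limit. This is trivial if $\lambda\theta=0$. Otherwise $\tau-M(\tau,v)$ is again of the form $aS(\tau)$, and so it is nondecreasing and right continuous. Thus the joint distribution functions converge on a dense set, and (iii) follows.

*The case $\lambda=\infty$.* Let $\tau_{i,n}\to0$ and $M_{n,i}=M_n(\tau_{i,n},y_n+v_{i,n})$. After a shift of $s$,

$$M_{n,i}=\int\varphi_n\big(s+\theta_n\tau_{i,n},\ \zeta_n(-\lambda_ns/a,\ y_n+v_{i,n})\big)\,ds.$$

Write $\operatorname{Cov}(M_{n,i},M_{n,j})$ as a double integral over $(s,s')$, and substitute $s'=s-aw/\lambda_n$. By (i), only $|w|\le2$ contributes. Apply (iii) at the points $(-\lambda_ns/a,y_n)$, together with (5.3) and dominated convergence. It follows that $\lambda_n\operatorname{Cov}(M_{n,i},M_{n,j})$ tends to (3.7) evaluated at $v_j-v_i$.

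A linear combination of the variables $\gamma_n(M_{n,i}-EM_{n,i})$ is a sum of centered 1-dependent terms. By (5.4), their third absolute moments have sum $O(1/\gamma_n)$. For such a sum with variance one, the Kolmogorov distance to the standard normal law is at most a constant times the sum of these moments [Chen and Shao (2004), Theorem 2.6]. If the limiting variance is zero, Chebyshev's inequality applies instead. Consequently

$$\big(\gamma_n(M_{n,i}-EM_{n,i})\big)_i\xrightarrow{\mathcal D}(Z'(v_i))_i.\tag{5.5}$$

The proof of (5.5) did not use the assumption on $EM_n$. Taking $\tau_{i,n}=x_i/\gamma_n$ and using that assumption, we obtain (iii) from (5.2). □

### 5.4 Reduction to a Poisson model

We have $P(\max_i|\varepsilon_i|>n^{1/p})\to0$ and $E[\varepsilon_11\{|\varepsilon_1|>n^{1/p}\}]=o(n^{-1/2})$. We may therefore truncate the errors at $n^{1/p}$ and recenter them. This changes $\hat m$ uniformly by $o_P(\delta_d)$. From now on $E\varepsilon_i=0$, $E\varepsilon_i^2\to1$ and $\delta_0|\varepsilon_i|\le C$.

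**Lemma 5.2.** *Let the $X_i$ be the design points, or the points of a Poisson process with intensity $O(n)$, with independent marks $\varepsilon_i$ as above. Let $u$ range over a subset of a cube of bounded size. Suppose that $g_u$ is Lipschitz in $u$ with constant $n^C$, and that*

$$|g_u(x,\varepsilon)|\le C(1+|\varepsilon|)\,1\{|(x-u)/h|_\infty\le2\}.$$

*Then, with high probability,*

$$\sup_u\ \delta_0^2\Big|\sum_ig_u(X_i,\varepsilon_i)-E\sum_ig_u(X_i,\varepsilon_i)\Big|\le C\delta_0\log n.$$

*Proof.* After multiplication by $\delta_0^2$, the sum has variance $O(\delta_0^2)$ and terms of size $O(\delta_0)$. Bernstein's inequality bounds the probability of a deviation $x\delta_0$ by $2\exp(-cx^2/(1+x))$. Take a union bound over a net of polynomial size. The Lipschitz property controls the points between those of the net, since with high probability at most $n^2$ observations contribute. □

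Put

$$\kappa=C_0\delta_0\log n,\qquad r=C_1(b+\kappa),\qquad W=[-r,r]^d,$$

where first $C_0$ and then $C_1$ are chosen large. Let $K_i(u)=K((X_i-u)/h)$ and $\hat f(u)=\delta_0^2\sum_iK_i(u)$. By Lemma 5.2 the following statements hold with high probability.

- $\hat f$ is bounded away from zero, and $\sup|\hat m-m|=o(1)$ on the whole cube.
- $|\hat m-m|\le C\kappa$ on a fixed neighbourhood of the origin, because $\bar h^2=O(\delta_0)$.
- $\delta_0^2\sum_i(1+|Y_i|)1\{|(X_i-u)/h|_\infty\le1\}$ is uniformly bounded, as one sees by majorizing the indicator by a Lipschitz function. Hence $\hat m$ has Lipschitz constant $O(1/\min_jh_j)$.

The estimate with finite $N$ is the estimate with $N=\infty$ applied to $\hat m(\lceil Nx\rceil/N)$, in the original coordinates. So taking $N=\infty$ causes an error $O(1/(N\min_jh_j))=O(\delta_0^2\bar h)$, and we do so.

Now apply Lemma 2.1 to each of the $d$ steps, first with a small fixed cube and then, inside this cube, with $W$. It shows that $\hat m_I(0)$ can be computed from the restriction of $\hat m$ to $W$, with $I=[-r,r]$ in every step.

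Define

$$\Lambda(u)=\frac{\delta_0^2}{f_0}\sum_iK_i(u)\sigma(X_i)\varepsilon_i.$$

Taylor expansion and Lemma 5.2 give, uniformly on $W$ and with high probability, $|\Lambda|\le\kappa$, $\hat f=f_0+O(r+\bar h)$ and

$$\delta_0^2\sum_iK_i(u)\{m(X_i)-m(u)\}=f_0B_n+o(\bar h^2)+O(\kappa\bar h).$$

Therefore, with $a=(a_1,\dots,a_d)$,

$$\hat m(u)=m(0)+B_n+a\cdot u+\Lambda(u)+o(\bar h^2)+O(r^2+r\bar h).\tag{5.6}$$

By (3.3) the remainder is $o(\delta_d)$.

On $W$, the field $\Lambda$ involves only the observations in $W'=W+\prod_j[-h_j,h_j]$. The total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ [Barbour and Hall (1984)], and $P(X_1\in W')\to0$. We may thus assume that these observations form a marked Poisson process with intensity $nf$.

Extend $f$ and $\sigma$ from $W'$ to $\mathbb R^d$ by composing them with the nearest point projection onto $W'$. Call the extensions $f_n$ and $\sigma_n$, and extend the Poisson process and $\Lambda$ accordingly. Uniformly on $\mathbb R^d$ we have $f_n-f_0=O(r+\bar h)$ and $\sigma_n\to\sigma_0$. If $\sigma$ is Lipschitz near the origin, then also $\sigma_n-\sigma_0=O(r+\bar h)$.

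Let $\xi_0$ be $\Lambda$ clipped to $[-\kappa,\kappa]$. With $I=\mathbb R$, define

$$\xi_k(y)=Q\big(u\mapsto a_ku+\xi_{k-1}(u,y)\big),\qquad y\in\mathbb R^{d-k}.\tag{5.7}$$

Then $|\xi_k|\le\kappa$. By Lemma 2.1 we may equally take $I=[-r,r]$. So $\xi_k(y)$ is a 1-Lipschitz function of the restriction of $\xi_0$ to $[-r,r]^k\times\{y\}$. From (5.6),

$$\begin{aligned}\hat m_I(0)-m(0)-B_n&=\xi_d+o_P(\delta_d),\\ \hat m(0)-m(0)-B_n&=\xi_0(0)+o_P(\delta_d).\end{aligned}\tag{5.8}$$

### 5.5 The mean of each step

Let $U_k(t,y)$ be the integral (2.4) formed with $a_k$ and $\xi_{k-1}(\cdot,y)$.

**Lemma 5.3.** *If $\sigma$ is Lipschitz near the origin, then $\sup_{t,y}|EU_k(t,y)|=O(\kappa(r+\bar h))$ for $k=1,\dots,d$.*

*Proof.* Let $\Lambda^\circ$ and $\xi_k^\circ$ be defined like $\Lambda$ and $\xi_k$, with $f_n,\sigma_n$ replaced by the constants $f_0,\sigma_0$. These fields are stationary. Since $E\Lambda^\circ=0$, Lemma 5.2 and the Cauchy–Schwarz inequality give $E\xi_0^\circ=O(\delta_0n^{-1/2})=O(\kappa^2)$. By Lemma 2.2, all the fields $\xi^\circ_k$ have this same mean.

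Fix $z=(z_k,\dots,z_d)$. The variable $\xi_{k-1}(z)$ depends only on $\xi_0$ on the slice $[-r,r]^{k-1}\times\{z\}$, where the last coordinate is constant. We couple the two models by stretching this coordinate, as in Rosenblatt (1952). Keep the marks, and move each point $X$ to $X^\circ$, where

$$X_j^\circ=X_j\quad(j<d),\qquad X_d^\circ=z_d+\int_{z_d}^{X_d}\frac{f_n(X_1,\dots,X_{d-1},s)}{f_0}\,ds.\tag{5.9}$$

The moved points form a Poisson process with constant intensity $nf_0$. Moreover $|X_d^\circ-X_d|\le C(r+\bar h)|X_d-z_d|$. For $u$ in the slice it follows that

$$\Big|K\Big(\frac{X-u}h\Big)\sigma_n(X)-K\Big(\frac{X^\circ-u}h\Big)\sigma_0\Big|\le C(r+\bar h)\,1\Big\{\Big|\frac{X-u}h\Big|_\infty\le2\Big\}.$$

By Lemma 5.2, with high probability $|\xi_0-\xi_0^\circ|\le\epsilon:=C\kappa(r+\bar h)$ on the slice. On this event $|\xi_{k-1}(z)-\xi_{k-1}^\circ(z)|\le\epsilon$.

The coupling depends on $z$, but the law of $\xi^\circ:=\xi^\circ_{k-1}(z)$ does not. Uniformly in $x$ and $z$, we obtain

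$$\begin{aligned}EH_b(x-\xi^\circ-\epsilon)-O(1/n)&\le EH_b(x-\xi_{k-1}(z))\\&\le EH_b(x-\xi^\circ+\epsilon)+O(1/n).\end{aligned}\tag{5.10}$$

For $|x|>b+\kappa+\epsilon$, all three expectations equal $H_b(x)$. Put $x=t-a_ku$ and $z=(u,y)$, integrate over the remaining $u$, and use (5.1). This gives $EU_k(t,y)=E\xi^\circ+O(\epsilon+1/n)$, which proves the lemma. □

### 5.6 Proof of Theorem 3.1

Put $\zeta_{k,n}(v)=\delta_k^{-1}\xi_k(h_{k+1}v_{k+1},\dots,h_dv_d)$. We first show that $\zeta_{0,n}\leadsto Z_0$. Property (i) follows from the support of $K$.

Consider a fixed linear combination of values of $\Lambda/\delta_0$. By Campbell's formula, its cumulant of order $q\ge3$ is $O(\delta_0^{q-2}E|\varepsilon_1|^q)$, uniformly in the locations. This tends to zero by dominated convergence, because $\delta_0|\varepsilon_1|\le C$ and the untruncated errors are square integrable. At the points appearing in (iii), the covariances converge to those of $Z_0$. Since $\kappa/\delta_0\to\infty$, the clipping has no effect in the limit. This proves (ii) and (iii).

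Now apply Lemma 5.1 for $k=1,\dots,d$, with $a=a_k$, $\delta=\delta_{k-1}$ and $h=h_k$. Then $\gamma_n=\delta_{k-1}/\delta_k$ and $\gamma_n\eta_n=\zeta_{k,n}$. If $\lambda_k=\infty$, Lemma 5.3 and (3.3) give

$$\gamma_n\sup|EM_n|=\delta_k^{-1}\sup|EU_k|=o(\delta_d/\delta_k)=o(1).$$

Hence $\zeta_{k,n}\leadsto Z_k$ for all $k$, and (5.8) yields the convergence.

It remains to show that $Z_d$ is nondegenerate. We prove by induction that each $Z_k$ is associated and has positive variance. Gaussian vectors with nonnegative covariances are associated [Pitt (1982)]. Association is preserved by nondecreasing maps and by weak limits [Esary et al. (1967)]. The claim holds for $Z_0$ because $K\ge0$.

Suppose that it holds for $Z=Z_{k-1}$. In case (3.7) the covariances of $Z'$ are nonnegative, so $Z'$ is associated. In case (3.6), the integrand of $M$ is $L^2$-continuous at regular $s$ and obeys (5.3). Thus $M(\tau,v)$ is an $L^2$-limit of Riemann sums, which are nondecreasing functions of $Z$. Therefore $M$ is associated. So are the indicators $1\{M(\tau,v)>\tau\}$, and hence so is $Z'$.

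In case (3.6), stationarity also shows, as in Lemma 2.2, that

$$Z'(0)\overset{\mathcal D}=\max(1,\lambda)^{1/2}M(0,0).\tag{5.11}$$

In both cases, then, $\operatorname{Var}Z'(0)$ is a positive multiple of a double integral of nonnegative covariances. For regular $s$, the integrand is continuous at the diagonal point ($s'=s$ or $w=0$, respectively), where it equals $\operatorname{Var}\varphi(s,Z(0))$. This variance is positive on a set of positive measure, because $\int\varphi(s,Z(0))\,ds=Z(0)$ is not constant. Hence $\operatorname{Var}Z'(0)>0$. □

### 5.7 Proof of Theorem 3.2

Passing to subsequences, we may assume (3.4).

If (3.8) holds, all $\lambda_k$ vanish and $\delta_k=\delta_0$ for large $n$. In the setting of Lemma 5.1, write $\zeta_n(0)=\int\varphi_n(s,\zeta_n(0))\,ds$. Then (iii) and (5.3) show that $M_n(\tau,0)-\zeta_n(0)\to0$ in $L^1$ for each $\tau$. By (5.2) and tightness, $\eta_n(0)-\zeta_n(0)\to0$ in probability. Applying this $d$ times gives $\xi_d-\xi_0(0)=o_P(\delta_0)$. The equivalence follows from (5.8).

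If (3.8) fails, there is a subsequence along which some $\lambda_k$ is positive. It suffices to show that, along it, $\xi_d/\delta_0$ does not converge in law to $Z_0(0)$. This is clear if some $\lambda_k$ is infinite, since then $\delta_d=o(\delta_0)$. Otherwise the limit is $Z_d/\prod_k\max(1,\lambda_k)^{1/2}$. In each step,

$$E|M(0,0)|\le\int E|\varphi(s,Z(0))|\,ds=E|Z(0)|.\tag{5.12}$$

In view of (5.11), it is enough to show that (5.12) is strict at the first step with $\lambda>0$. At this step $Z$ is a restriction of the Gaussian field $Z_0$.

If $\theta=0$, then $M(0,0)=\int L(s)Z(-\lambda s/a,0)\,ds$ is Gaussian. Its variance is smaller than that of $Z(0)$, because $\rho_0<1$ away from the origin.

If $\theta>0$, take $J>\max(1,a/\lambda)$. The part of the integral $M(0,0)$ over $s>J$ is nonnegative, and the part over $s<-J$ is nonpositive. Neither vanishes almost surely, since $Z(0)$ is normal, and the two parts are independent. So with positive probability the integrand takes both signs on sets of positive measure, and (5.12) is strict. □

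### 5.8 Proof of Corollary 3.3

By induction, $\delta_k=h(\delta_0/h)^{2^{-k}}$, $\lambda_k=\infty$, $\theta_k=1$ and $\beta_k=0$. Also $B_n=O(h^2)=o(\delta_d)$. All $Z_k$ are Gaussian, and $\varphi(s,z)=1\{s\ge0\}-1\{z\le s\}$.

Let $(G_1,G_2)$ be centered normal with common variance $\omega^2$ and correlation $\rho$, and let $G_2'$ be an independent copy of $G_2$. Then

$$\int\operatorname{Cov}(1\{G_1\le s\},1\{G_2\le s\})\,ds=\frac{E|G_1-G_2'|-E|G_1-G_2|}2=\frac\omega{\sqrt\pi}\big(1-\sqrt{1-\rho}\big).$$

Write $s_k^2=\operatorname{Var}Z_k(0)$. By (3.7), $Z_k$ has covariance function $a_ks_{k-1}A_k$. Solving the recursion $s_k^2=a_kA_k(0)s_{k-1}$ gives (3.10). □

### 5.9 Proof of Theorem 3.4

Along subsequences with $\kappa^2=o(\delta_d)$, the claim is Corollary 3.3. We may therefore assume that $\delta_d=O(\kappa^2)$. Then $r=O(\kappa)$ and $h\le\delta_d=O(\kappa^2)$. Put $\kappa_1=\delta_0^{4/3}$. Since $\delta_1^2=\delta_0h$ and $\delta_{d-1}=\delta_d(\delta_0/h)^{2^{-d}}$, there is an $\alpha>0$ such that

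$$\delta_1=O(n^{-\alpha}\kappa_1),\qquad\kappa^2=o(\delta_{d-1}),\qquad\kappa\kappa_1=o(\delta_d).\tag{5.13}$$

*A refined reduction.* Let $c=\nabla f(0)/f_0$ and $q(u)=\frac12u^\top\nabla^2m(0)u$. Let $G$ be $(\hat f-E\hat f)/f_0$ clipped to $[-\kappa,\kappa]$. On $W$, with high probability, $f_0/\hat f=1-c\cdot u-G+O(\kappa^2)$. So (5.6) sharpens to

$$\hat m(u)=m(0)+a\cdot u+\tilde\xi_0(u)+O(\kappa^3),\qquad\tilde\xi_0=\xi_0+q(\bar u)-\xi_0\,(c\cdot\bar u+G).$$

Here $\bar u$ is the projection of $u$ onto $W$. The formula defines $\tilde\xi_0$ on all of $\mathbb R^d$ in the Poisson model. Define $\tilde\xi_k$ by (5.7). As in Section 5.4, $\hat m_I(0)-m(0)=\tilde\xi_d+o_P(\delta_d)$.

By Lemma 5.3, $\sup|EU_k|=O(\kappa^2)$, which is $o(\delta_k)$ for $k\le d-1$. Hence the induction in Section 5.6 remains valid up to $k=d-1$. Moreover $|\tilde\xi_k-\xi_k|\le C\kappa^2$ everywhere, and (i) is unaffected. Thus

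$$\delta_k^{-1}\tilde\xi_k(h\,\cdot)\leadsto Z_k\qquad(k\le d-1).$$

Let $\tilde U(t)$ be the integral (2.4) for the last step. In view of (5.2) and (5.5), it remains to prove that

$$E\tilde U(t)=\delta_0^2\Delta+o(\delta_d)\qquad\text{for }t=O(\delta_d).\tag{5.14}$$

By (ii) and (5.13), $P(|\tilde\xi_k(y)|>\kappa_1/2)$ decays faster than any power of $n$, uniformly in $y$, for $1\le k\le d-1$. With high probability $\tilde\xi_0$, and hence $\tilde\xi_1$, is Lipschitz with constant $n^C$ on the relevant cube. A net argument then shows that, with high probability,

$$|\tilde\xi_1|\le\kappa_1\quad\text{on }[-r,r]^{d-1}.\tag{5.15}$$

*A stationary comparison field.* Fix a real $z=O(\kappa_1)$, and use the coupling (5.9) with $z_d=z$. Let $u\in W$ with $u_d=z$, and put $v=(X^\circ-u)/h$. On the support of the kernels, $(X_d-z)/h=v_d(1-c\cdot u+O(\kappa^2))$. Therefore

$$K\Big(\frac{X-u}h\Big)\sigma_n(X)=\sigma_0K(v)+\sum_ju_jK^{(j)}(v)+O(\kappa^2),$$

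where

$$K^{(j)}(v)=\partial_j\sigma(0)K(v)-\sigma_0c_jv_d\,\partial_dK(v).$$

Let $\Lambda_j(u)=f_0^{-1}\delta_0^2\sum_iK^{(j)}((X_i^\circ-u)/h)\,\varepsilon_i$, and let $G^\circ$ be the analogue of $G$ for the moved points. By Lemma 5.2, with high probability on this slice, $\Lambda^\circ$, $\Lambda_j$ and $G^\circ$ are $O(\kappa)$, and

$$\tilde\xi_0=\Lambda^\circ+q(u)+\sum_ju_j(\Lambda_j-c_j\Lambda^\circ)-\Lambda^\circ G^\circ+O(\kappa^3).\tag{5.16}$$

Replacing $u$ by $(-\Lambda^\circ/a_1,0,\dots,0)$ in the second order terms leads to the stationary field

$$\psi_0=\Lambda^\circ+\frac{\partial_1^2m(0)}{2a_1^2}(\Lambda^\circ)^2-\frac{\Lambda^\circ(\Lambda_1-c_1\Lambda^\circ)}{a_1}-\Lambda^\circ G^\circ,$$

in which each factor is clipped to $[-\kappa,\kappa]$. Define $\psi_k$ from $\psi_0$ by (5.7).

Both $\tilde\xi_0$ and $\psi_0$ equal $\Lambda^\circ+O(\kappa^2)$ on the slice. By (5.15), it follows that $|\psi_1|\le2\kappa_1$ there. By Lemma 2.1, steps $2,\dots,d-1$ therefore involve only points with $u_j=O(\kappa_1)$ for $j\ge2$, for both fields.

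Fix such coordinates $u_2,\dots,u_{d}$, and compare $a_1u_1+\tilde\xi_0$ with $a_1u_1+\psi_0$ as functions of $u_1\in[-r,r]$.

- Where $|a_1u_1+\Lambda^\circ|\le3\kappa_1$, we have $u_1=-\Lambda^\circ/a_1+O(\kappa_1)$. By (5.16) the two functions differ by $O(\kappa\kappa_1)$.
- Elsewhere, both functions exceed $2\kappa_1$, or both are below $-2\kappa_1$.

For $b=0$ the functional $Q$ commutes with clipping to $[-2\kappa_1,2\kappa_1]$. Hence $\tilde\xi_1-\psi_1=O(\kappa\kappa_1)$ at these points. By the Lipschitz property of $Q$, with high probability,

$$\tilde\xi_{d-1}(z)-\psi_{d-1}(z)=O(\kappa\kappa_1).$$

This gives (5.10) for $\tilde\xi_{d-1}$, with $\xi^\circ=\psi_{d-1}(0)$ and $\epsilon=C\kappa\kappa_1$, at $x=t-a_dz$ whenever $|x|\le3\kappa_1$. For $|x|>3\kappa_1$, (5.10) holds as well, because both variables are at most $2\kappa_1$ in modulus with high probability. Integrating as in Lemma 5.3, and using Lemma 2.2 and (5.13), we obtain

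$$E\tilde U(t)=E\psi_{d-1}(0)+o(\delta_d)=E\psi_0(0)+o(\delta_d).$$

*The mean of $\psi_0$.* Clipping changes the means by $O(\delta_0n^{-1/2})=o(\delta_0^2)$. Without clipping, $E\Lambda^\circ=E[\Lambda^\circ G^\circ]=0$ and $E(\Lambda^\circ)^2=\delta_0^2(s_0^2+o(1))$. Since $\int v_dK\,\partial_dK=-\frac12\int K^2$,

$$E[\Lambda^\circ(\Lambda_1-c_1\Lambda^\circ)]=\delta_0^2s_0^2\Big(\frac{\partial_1\sigma(0)}{\sigma_0}-\frac{c_1}2\Big)+o(\delta_0^2)=\frac{\delta_0^2}2\,\partial_1(s^2)(0)+o(\delta_0^2).$$

Consequently,

$$E\psi_0(0)=\delta_0^2\Big(\frac{s_0^2\,\partial_1^2m(0)}{2a_1^2}-\frac{\partial_1(s^2)(0)}{2a_1}\Big)+o(\delta_0^2)=\delta_0^2\Delta+o(\delta_0^2).$$

As $\delta_0^2=O(\delta_d)$, this proves (5.14) and the theorem. □

## References

Anevski, D. and Fougères, A.-L. (2019). Limit properties of the monotone rearrangement for density and regression function estimation. *Bernoulli*, 25:549–583.

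Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480.

Benjamini, I., Lyons, R., Peres, Y., and Schramm, O. (1999). Group-invariant percolation on graphs. *Geom. Funct. Anal.*, 9:29–66.

Bulinski, A., Spodarev, E., and Timmermann, F. (2012). Central limit theorems for the excursion set volumes of weakly dependent random fields. *Bernoulli*, 18:100–118.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.*, 32:1985–2028.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96:559–575.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica*, 78:1093–1125.

Daouia, A. and Park, B. U. (2013). On projection-type estimators of multivariate isotonic functions. *Scand. J. Statist.*, 40:363–386.

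Dette, H., Kroll, M., and Volgushev, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

Dette, H., Neumeyer, N., and Pilz, K. F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli*, 12:469–490.

Dette, H. and Scheder, R. (2006). Strictly monotone and smooth nonparametric regression for two or more variables. *Canad. J. Statist.*, 34:535–561.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, 38:1466–1474.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.*, 10:496–499.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.*, 23:470–472.

Westling, T., van der Laan, M. J., and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Stat.*, 14:3032–3069.
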